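# Minimax total effect estimation in causal linear models with an unknown valid adjustment set

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph tells us which covariate sets are valid for adjustment, and often which of them is most efficient. We determine what is lost when the graph is unknown. We consider sub-Gaussian causal linear models with a non-Gaussian treatment error, any number of hidden variables and $p$ pretreatment covariates. Some unknown subset of the covariates is a valid adjustment set with $\ell_1$-bounded regression coefficients. Faithfulness is not assumed. We show that the minimax rate for estimating the total effect from $n$ observations is $(\log p/n)^{1/4}$, and that a single linear program attains it. The program also yields a confidence interval that keeps its coverage when no valid adjustment set exists. A second stage preserves the minimax rate and has, in every fixed model, an asymptotic variance no larger than that of the best observed valid adjustment set. Finally, we show that no polynomial rate is attainable if sub-Gaussian tails are relaxed to exponential tails.

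## 1 Introduction

Total causal effects are usually estimated from observational data by regressing the outcome $Y$ on the treatment $X$ and some covariates. When the causal graph is known, the choice of covariates is well understood. The valid adjustment sets have been characterized completely (Shpitser et al., 2010; Perković et al., 2018). Henckel, Perković and Maathuis (2019), henceforth HPM, showed that in causal linear models one of them, denoted $\mathbf O$, minimizes the asymptotic variance. Their theory has been extended to non-parametric estimators (Rotnitzky and Smucler, 2020) and to hidden variables (Smucler et al., 2022; Runge, 2021; arXiv:2612.33308).

In applications the graph is seldom known. A more common position is the one studied by VanderWeele and Shpitser (2011): many pretreatment covariates have been measured, and some subset of them is believed to be valid. Adjusting for all of them is not safe, because conditioning on a collider can create bias. How accurately can the total effect be estimated in this position, and must the efficiency of $\mathbf O$ be given up?

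One approach is to estimate the graph first. However, faithfulness alone does not give uniform consistency (Robins et al., 2003). The uniformly consistent estimators of Spirtes and Zhang (2014) and Wang and Spirtes (2021) require a quantitative faithfulness condition and exclude hidden confounders. Zhao (2026) studies the length of honest confidence intervals after causal discovery in Gaussian DAG models.

A second approach exploits non-Gaussian errors (Shimizu et al., 2006). The work closest to ours is that of Entner et al. (2012), who test whether a given adjustment set is unbiased by checking two regression residuals for independence. Schultheiss et al. (2021) give a related test based on higher moments. Such tests already show that non-Gaussianity can identify the effect. They do not bound the bias of a set that passes, and there are $2^p$ sets to examine. One can also use overcomplete independent component analysis (Hoyer et al., 2008), or cumulant equations whose order grows with the number of hidden confounders (Tramontano et al., 2025). To our knowledge, none of this work gives a minimax rate over graphs with arbitrarily many hidden variables.

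Our first result is an observable upper bound on the bias of every adjustment set (Theorem 3.2). The bound vanishes at valid sets. It is a convex function of the product of the two residuals, so the search over subsets can be replaced by a system of linear equations.

Our main result builds on this bound. A linear program estimates the total effect at rate $(\log p/n)^{1/4}$, uniformly over graphs, and provides an honest confidence interval (Theorem 3.4). No estimator has a better rate, even if a single covariate is known to suffice for adjustment (Theorem 3.6). The tail condition behind these results cannot be relaxed to exponential tails (Proposition 3.7).

Finally, the efficiency of $\mathbf O$ can be recovered in every fixed model at no cost in the minimax rate (Theorem 3.8). With hidden variables we match the best observed valid set, although this set is in general not determined by the graph (HPM, Example 3.11). The proofs are collected in the Supplement.

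## 2 Preliminaries

**Causal linear models.** Let $\mathcal G$ be a directed acyclic graph (DAG) on a finite set of nodes $\mathbf V$. In a causal linear model compatible with $\mathcal G$,
$$V_i\leftarrow\sum_{V_j\in\mathrm{pa}(V_i,\mathcal G)}\alpha_{ij}V_j+\epsilon_i ,$$
where the errors are independent, with mean zero and positive finite variance. We observe $n$ independent copies of
$$\mathbf U=(X,Y,W_1,\dots,W_p)^T\in\mathbb R^d,\qquad d=p+2,\quad p\ge1 .$$
We write $\mathbf W=\{W_1,\dots,W_p\}$. All other nodes are hidden. The graph and the number of hidden nodes are unknown.

**Total effects.** Solving the equations gives $\mathbf U=\sum_j a_j\epsilon_j$, where $a_j\in\mathbb R^d$ lists the total effects of $V_j$ on the observed nodes. Our target is the total effect $\tau$ of $X$ on $Y$. If $\mathbf W$ contains no descendant of $X$, the vector belonging to the treatment error $\epsilon_X$ is
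$$a_X=(1,\tau,0,\dots,0)^T. \tag{1}$$

**Valid adjustment sets.** A node is forbidden if it is $X$, or a descendant of a node other than $X$ on a directed path from $X$ to $Y$. Every node counts as its own descendant. A set $\mathbf Z$ is a valid adjustment set if it contains no forbidden node and blocks every non-causal path from $X$ to $Y$.

**Notation for regressions.** For $\mathbf Z\subseteq\mathbf W$, let $\beta_{yx.\mathbf z}$ be the population coefficient of $X$ in the regression of $Y$ on $X$ and $\mathbf Z$, and let $\hat\beta_{yx.\mathbf z}$ be its least squares estimator. Define $u_{\mathbf Z},v_{\mathbf Z}\in\mathbb R^d$ so that $u_{\mathbf Z}^T\mathbf U$ is the population residual of $X$ on $\mathbf Z$, and $v_{\mathbf Z}^T\mathbf U$ is that of $Y$ on $X$ and $\mathbf Z$. Their variances are $\sigma_{xx.\mathbf z}$ and $\sigma_{yy.x\mathbf z}$. The norms $\|\cdot\|_1,\|\cdot\|_\infty$ and the inner product $\langle\cdot,\cdot\rangle$ are always entrywise.

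**Definition 2.1.** The class $\mathcal P(p,R)$ consists of all causal linear models, on all DAGs, that satisfy the following conditions.

- (A1) No node in $\mathbf W$ is a descendant of $X$.
- (A2) $E e^{sU_k}\le e^{s^2/2}$ for all real $s$ and all $k\le d$.
- (A3) The function $s\mapsto Ee^{s\epsilon_X}$ has a complex zero of modulus at most $R$.

The subclass $\mathcal P(p,R,L)$ is defined by one more condition.

- (A4) Some $\mathbf Z\subseteq\mathbf W$ is a valid adjustment set with $\|u_{\mathbf Z}\|_1\|v_{\mathbf Z}\|_1\le L$.

Any sub-Gaussian vector satisfies (A2) after division by a common constant, which changes neither $\tau$ nor $L$. Condition (A3) is a quantitative way of saying that $\epsilon_X$ is not Gaussian.

**Lemma 2.2.** *Assume (A2). If $\epsilon_X$ has a non-zero cumulant $\kappa_k$ of order $k\ge3$, then (A3) holds with $R=(k!/|\kappa_k|)^{1/(k-2)}$. In particular, (A3) holds for some $R$ whenever $\epsilon_X$ is not Gaussian.*

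All other errors may be Gaussian. We assume no lower bound on edge coefficients, partial correlations or eigenvalues.

**Example 2.3.** Let $\mathcal G_1$ consist of the edge $X\to Y$ and the path $X\leftarrow H_1\to W\leftarrow H_2\to Y$, with $H_1,H_2$ hidden. Here $\emptyset$ is valid and $\{W\}$ is not. Let $\mathcal G_2$ consist of $X\to Y$ and $X\leftarrow H_1\to W\to Y$. Here the roles of the two sets are reversed. Every Gaussian law of $\mathbf U$ generated by $\mathcal G_1$ is also generated by $\mathcal G_2$, in general with a different total effect. Hence (A3) cannot be dropped.

## 3 Main Results

### 3.1 An observable bound on the bias of adjustment

For $s\in\mathbb C$ let $m(s)=Ee^{sX}$. Where $m(s)\ne0$, let $K(s)$ be the array of fourth derivatives of $\omega\mapsto\log Ee^{\omega^T\mathbf U}$ at $\omega=(s,0,\dots,0)^T$. Explicitly,
$$K_{k_1k_2k_3k_4}(s)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\frac{E\big[e^{sX}\prod_{l\in B}U_{k_l}\big]}{m(s)}, \tag{2}$$
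where $\pi$ runs over the partitions of $\{1,2,3,4\}$. Call a radius $r$ *regular* if $m$ has no zero of modulus $r$. For such $r$ define
$$T_r=-\frac1{12\pi}\int_0^{2\pi}(re^{i\theta})^4K(re^{i\theta})\,d\theta. \tag{3}$$
This array depends only on the law of the observed variables.

**Proposition 3.1.** *Assume (A2) and let $r$ be regular. Let $c_j$ be the first entry of $a_j$. For $c_j\neq0$, let $b_j=a_j/c_j$, and let $N_j(r)$ be the number of zeros of $s\mapsto Ee^{sc_j\epsilon_j}$ in $|s|<r$, counted with multiplicity. Then*
$$T_r=\sum_{j:\,c_j\ne0}N_j(r)\;b_j\otimes b_j\otimes b_j\otimes b_j .$$

The ordinary fourth cumulant $K(0)$ has a similar expansion, which is much used in independent component analysis (De Lathauwer et al., 2007). Its weights are the fourth cumulants of the errors, and these may vanish or have opposite signs. The weights in $T_r$ are non-negative integers, whatever the error distributions.

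Studying independent summands through the zeros of their transforms is classical (Linnik and Ostrovskii, 1977), and Xiao et al. (2026) use such zeros in overcomplete independent component analysis. Formula (3) is a variant of the argument principle (cf. Delves and Lyness, 1967).

We let $T_r$ act on $d\times d$ matrices by $(T_rQ)_{kl}=\sum_{k',l'}(T_r)_{klk'l'}Q_{k'l'}$, and put
$$\mathcal Q=\{Q\in\mathbb R^{d\times d}:Q_{12}=1,\ Q_{21}=Q_{22}=0\},\qquad\beta(Q)=-Q_{11}.$$
Every set $\mathbf Z\subseteq\mathbf W$ gives a point $Q_{\mathbf Z}=u_{\mathbf Z}v_{\mathbf Z}^T$ of this affine space, and $\beta(Q_{\mathbf Z})=\beta_{yx.\mathbf z}$.

**Theorem 3.2.** *Consider a model in $\mathcal P(p,R)$ and a regular radius $r>R$.*

*(i) Every $Q\in\mathcal Q$ satisfies $(\beta(Q)-\tau)^2\le\langle Q,T_rQ\rangle$.*

*(ii) If $\mathbf Z\subseteq\mathbf W$ is a valid adjustment set, then $T_rQ_{\mathbf Z}=0$.*

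Statement (i), applied to $Q_{\mathbf Z}$, bounds the bias of any adjustment set under arbitrary hidden confounding in the model. Statement (ii) rests on an observation of HPM (proof of Lemma B.3): for a valid set, no error enters both residuals. They use it to justify the classical variance formula in misspecified regressions.

Together, the two statements show that the linear system $T_rQ=0$ has a solution in $\mathcal Q$ whenever some valid set is observed, and that *every* solution has $\beta(Q)=\tau$. It is therefore unnecessary to find the valid set.

**Example 3.3.** In Example 2.3, let $X=H_1+\epsilon_X$ with both summands uniform on $[-1,1]$. Let $\gamma$ and $\theta$ be the coefficients of $H_1\to W$ and $W\to Y$. The zeros of $\sinh(s)/s$ are $\pm i\pi,\pm2i\pi,\dots$, so for $\pi<r<2\pi$ we have $T_r=2a_X^{\otimes4}+2b^{\otimes4}$. Here $b=(1,\tau,\gamma)^T$ in $\mathcal G_1$ and $b=(1,\tau+\theta\gamma,\gamma)^T$ in $\mathcal G_2$.

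In both graphs, $T_rQ=0$ forces $a_X^TQa_X=0$, that is, $\beta(Q)=\tau$. As $\gamma\to0$ the vectors $a_X$ and $b$ merge and become hard to separate from data. The inequality in Theorem 3.2(i) is unaffected by this.

### 3.2 Estimation procedure

Let $\hat m$ and $\hat K$ be obtained from $m$ and (2) by replacing expectations with sample means, and let $\lambda=\sqrt{\log d/n}$.

> **Algorithm 1.** *Input:* the sample and $R$.
>
> 1. Let $J=\lfloor12R^2\rfloor+1$, and let $r_l=R(1+l/J)$ for $l=1,\dots,J$.
> 2. Among these radii, choose $\hat r$ to maximize $\min_{1\le k\le n}|\hat m(re^{2\pi ik/n})|$.
> 3. With $s_k=\hat re^{2\pi ik/n}$, let $\hat T=-\frac1{6n}\sum_{k=1}^ns_k^4\hat K(s_k)$. If this is undefined, let $\hat T=0$.
> 4. Let $\hat Q$ minimize $\|\hat TQ\|_\infty+\lambda\|Q\|_1$ over $Q\in\mathcal Q$.
> 5. Return $\hat\tau=\beta(\hat Q)$.

Ties are broken by a fixed measurable rule. The array $\hat T$ is real because the points $s_k$ are closed under conjugation. Step 4 is a linear program with $O(d^2)$ variables and constraints, so the procedure takes polynomial time. Its form is borrowed from the matrix uncertainty selector of Rosenbaum and Tsybakov (2010). It does not use $L$.

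**Theorem 3.4.** *For $R>0$ and $\alpha\in(0,1)$ there are constants $A\ge1$ and $n_0$, depending only on $R$ and $\alpha$, with the following property. Let $n\ge n_0$ and $\log d\le n^{1/6}$, and define $\hat h\ge0$ by*
$$\hat h^2=\|\hat Q\|_1\big(\|\hat T\hat Q\|_\infty+A\lambda\|\hat Q\|_1\big).$$
*In every model in $\mathcal P(p,R)$, both of the following statements hold on an event of probability at least $1-\alpha$.*

*(i) $|\hat\tau-\tau|\le\hat h$.*

*(ii) If the model is in $\mathcal P(p,R,L)$, then*
$$\hat h\le\sqrt A\,(A+1)\,L\Big(\frac{\log d}{n}\Big)^{1/4}.$$

The constants do not depend on the graph, the number of hidden variables or the number of covariates. The last of these may grow faster than any power of $n$.

**Remark 3.5.** Statement (i) does not assume that a valid adjustment set exists. Unmeasured confounding can prevent the interval $\hat\tau\pm\hat h$ from shrinking, but the interval keeps its coverage.

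The proof of (ii) only needs some $Q\in\mathcal Q$ with $\|Q\|_1\le L$ and $T_rQ=0$ for all regular $r$. Such a matrix may exist without a valid set. Suppose that
$$X=H+\epsilon_X,\qquad W=\gamma H+\epsilon_W,\qquad Y=\tau X+\theta H+\epsilon_Y,$$
with $H$ hidden and $\gamma\ne0$. Then $Q=(1,0,-1/\gamma)^T(-\tau,1,0)$ is a solution. Algorithm 1 thus uses the proxy $W$ correctly without being told that it is one.

### 3.3 The optimal rate

The fourth root in Theorem 3.4 comes from the square in Theorem 3.2(i). The next result shows that it cannot be avoided, and neither can the logarithm.

**Theorem 3.6.** *There is a universal constant $c>0$ such that, for $R\ge\pi$, $L\ge3$, $p\ge2$ and $n\ge\log p$,*
$$\inf_{\check\tau}\ \sup_{P\in\mathcal P(p,R,L)}P\Big(|\check\tau-\tau|\ge c\Big(\frac{\log p}{n}\Big)^{1/4}\Big)\ge\frac14,$$
*where the infimum is over all estimators. The bound still holds if the supremum is restricted to models with a valid adjustment set of size one.*

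For fixed $R\ge\pi$ and $L\ge3$, the minimax rate is therefore exactly $(\log p/n)^{1/4}$ in the range $p\ge2$, $\log d\le n^{1/6}$. In the models used in the proof, an analyst who knows the graph attains $n^{-1/2}$ by adjusting for one covariate. Applying the theorem to the midpoint of an interval shows that, for $\alpha<1/4$, the order of $\hat h$ is optimal too.

By Lemma 2.2, a lower bound on $|\kappa_4|$ is enough for Theorem 3.4 when the tails are sub-Gaussian. This fails for exponential tails.

**Proposition 3.7.** *Let $\mathcal P'$ be the class of causal linear models with $p=1$ that satisfy (A1), (A4) with $L=3$ and $E\cosh U_k\le3$ for all $k$, and in which $\epsilon_X$ is the difference of two independent Poisson$(1/2)$ variables. For every $a>0$ and all sufficiently large $n$,*
$$\inf_{\check\tau}\ \sup_{P\in\mathcal P'}P\big(|\check\tau-\tau|\ge n^{-a}\big)\ge\frac14 .$$

Here the law of $\epsilon_X$ is known and has $\kappa_4=1$, but its moment generating function $\exp(\cosh s-1)$ has no zeros.

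### 3.4 Recovering the optimal asymptotic variance

We now use $\hat\tau$ to screen adjustment sets. Enumerate the subsets of $\mathbf W$ as $\mathbf Z_1,\mathbf Z_2,\dots$. For each set with a non-singular design, let $\hat\delta_x,\hat\delta_y$ be the two least squares residuals, and let
$$\hat s^2_{\mathbf Z}=\frac{n^{-1}\sum_{i}\hat\delta_{x,i}^2\hat\delta_{y,i}^2}{\big(n^{-1}\sum_i\hat\delta_{x,i}^2\big)^2}$$
be the sandwich variance estimate. Retain the sets with $|\hat\beta_{yx.\mathbf z}-\hat\tau|\le n^{-1/4}$. Among them, select the set $\mathbf Z_k$ that minimizes $\hat s^2_{\mathbf Z_k}+kn^{-1/4}$, and let $\tilde\tau$ be its least squares estimate. If no set is retained, let $\tilde\tau=\hat\tau$.

**Theorem 3.8.** *The following statements hold.*

*(i) We always have $|\tilde\tau-\hat\tau|\le n^{-1/4}$. Hence $\tilde\tau$ attains the rate of Theorem 3.4.*

*(ii) Fix a model in $\mathcal P(p,R)$ in which some subset of $\mathbf W$ is valid. Then $\hat\tau-\tau=O_P(n^{-1/2})$ and*
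$$\sqrt n(\tilde\tau-\tau)\xrightarrow{d}\mathcal N(0,s_*^2),\qquad s_*^2\le\min_{\mathbf Z\subseteq\mathbf W\text{ valid}}\frac{\sigma_{yy.x\mathbf z}}{\sigma_{xx.\mathbf z}} .$$

If $Y$ is a descendant of $X$ and the set $\mathbf O$ is contained in $\mathbf W$, then $\tilde\tau$ is asymptotically at least as precise as adjustment for $\mathbf O$.

Statement (ii) is pointwise, and Theorem 3.6 shows that no estimator can achieve it uniformly. Oracle properties of this kind usually worsen the maximal risk by an unbounded factor (Leeb and Pötscher, 2008). Here the selection step moves the estimate by no more than the order of the minimax error.

## 4 Discussion

Our results describe the value of knowing the graph for adjustment in causal linear models. Under (A1)–(A4), the graph is not needed for identification, for uniform consistency, for honest confidence intervals or for the pointwise efficiency of the best adjustment set. Knowing it improves the worst-case rate, which is otherwise $(\log p/n)^{1/4}$. The exponent does not deteriorate as hidden variables are added. This differs from finite mixtures, where the minimax exponent worsens with the number of components (Heinrich and Kahn, 2018).

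There are several limitations. The constant $A$ comes from a compactness argument and is not explicit. One can replace it in $\hat h$ by any sequence tending to infinity, which lengthens the interval by a factor of the order of the square root of that sequence. We expect the constants to be large when $R$ is large, and we have not studied the procedure numerically. We do not claim that the dependence on $R$ or $L$ is optimal. The second stage, unlike Algorithm 1, examines all subsets of $\mathbf W$.

If all errors have non-negative fourth cumulants and that of $\epsilon_X$ is $\kappa_4>0$, then Theorem 3.2 holds by the same proof with $K(0)/\kappa_4$ in place of $T_r$, and only fourth moments are needed. It remains open which other classes of heavy-tailed models permit a polynomial rate.

# Supplement

Throughout, $C$ denotes a universal constant and $C_R$ a constant depending only on $R$. Their values may change from line to line.

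## A Existing results

**Lemma A.1** (HPM, Proposition 3.1). *In a causal linear model, $\beta_{yx.\mathbf z}=\tau$ for every valid adjustment set $\mathbf Z$.*

**Lemma A.2** (White, 1980). *Let $\mathbf U$ have mean zero, finite fourth moments and a non-singular covariance matrix. For every $\mathbf Z\subseteq\mathbf W$, we have $\sqrt n(\hat\beta_{yx.\mathbf z}-\beta_{yx.\mathbf z})\xrightarrow{d}\mathcal N(0,s_{\mathbf Z}^2)$, where*
$$s^2_{\mathbf Z}=E\big[(u_{\mathbf Z}^T\mathbf U)^2(v_{\mathbf Z}^T\mathbf U)^2\big]/\sigma_{xx.\mathbf z}^2 .$$

**Lemma A.3** (Chernozhukov et al., 2015, Lemma 8). *Let $\zeta_1,\dots,\zeta_n$ be i.i.d. vectors in $\mathbb R^q$, $q\ge2$. Let $\sigma^2=\max_kE\zeta_{1k}^2$ and $F=\max_{i,k}|\zeta_{ik}|$. Then*
$$E\max_k\Big|\frac1n\sum_i(\zeta_{ik}-E\zeta_{ik})\Big|\le C\Big(\sigma\sqrt{\frac{\log q}n}+\sqrt{EF^2}\,\frac{\log q}n\Big).$$

## B Proofs for Sections 2 and 3.1

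Let $M_j(s)=Ee^{s\epsilon_j}$. For real $s$ we have $Ee^{sU_k}=\prod_jM_j(a_{jk}s)$, and every factor is at least one by Jensen's inequality. Thus (A2) gives
$$|M_j(a_{jk}s)|\le M_j(a_{jk}\operatorname{Re}s)\le e^{|s|^2/2},\qquad s\in\mathbb C. \tag{4}$$
In particular, $M_j$ is entire whenever $a_j\ne0$. Errors with $a_j=0$ play no role and are omitted.

**Proof of Lemma 2.2.** Suppose that $Ee^{s\epsilon_X}$ has no zero in $|s|\le R$. Then it has none in a closed disc of some radius $r>R$. On that disc it has an analytic logarithm, which vanishes at $0$ and has real part at most $r^2/2$ by (4). Carathéodory's inequality bounds the $k$-th Taylor coefficient of this logarithm by $2(r^2/2)/r^k$. Hence
$$|\kappa_k|/k!\le r^{2-k}<R^{2-k}=|\kappa_k|/k!,$$
a contradiction. If all cumulants of order at least three vanish, the logarithm is quadratic near $0$, and $\epsilon_X$ is Gaussian. $\square$

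**Proof of Proposition 3.1.** By independence, $Ee^{\omega^T\mathbf U}=\prod_jM_j(a_j^T\omega)$ for $\omega\in\mathbb C^d$. With $g_j=(M_j'/M_j)'''$, it follows that
$$K(s)=\sum_jg_j(c_js)\,a_j^{\otimes4}.$$
Definition (3) can be rewritten as
$$T_r=-\frac16\cdot\frac1{2\pi i}\oint_{|s|=r}s^3K(s)\,ds .$$
If $c_j=0$, the $j$-th term of $K$ is constant in $s$ and contributes nothing.

If $c_j\ne0$, the function $g_j(c_js)$ is meromorphic, with poles at the zeros of $M_j(c_js)$. These are zeros of $m$, so none lies on the circle. At a zero $z$ of multiplicity $\mu$, the principal part of $g_j(c_js)$ is $-6\mu c_j^{-4}(s-z)^{-4}$. The residue of $s^3(s-z)^{-4}$ at $z$ is one. By the residue theorem, the $j$-th term contributes $N_j(r)c_j^{-4}a_j^{\otimes4}$. $\square$

**Proof of Theorem 3.2.** By Proposition 3.1,
$$T_rQ=\sum_{j:\,c_j\neq0}N_j(r)\,(b_j^TQb_j)\,b_jb_j^T,\qquad\langle Q,T_rQ\rangle=\sum_{j:\,c_j\neq0}N_j(r)\,(b_j^TQb_j)^2. \tag{5}$$
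The treatment error has $b_X=a_X$, and $N_X(r)\ge1$ by (A3). For $Q\in\mathcal Q$, equation (1) gives
$$a_X^TQa_X=Q_{11}+\tau=\tau-\beta(Q). \tag{6}$$
Dropping all other terms from the second sum in (5) proves (i).

If $\mathbf Z$ is valid, then $b_j^TQ_{\mathbf Z}b_j=(u_{\mathbf Z}^Tb_j)(v_{\mathbf Z}^Tb_j)=0$ for every $j$, by Lemma B.1. The first identity in (5) now proves (ii). $\square$

The next lemma is contained in the proof of Lemma B.3 of HPM. We include a short derivation from Lemma A.1.

**Lemma B.1.** *If $\mathbf Z\subseteq\mathbf W$ is valid, then $(u_{\mathbf Z}^Ta_j)(v_{\mathbf Z}^Ta_j)=0$ for all $j$. In particular, the two residuals are independent.*

*Proof.* Let $\Sigma$ be the covariance matrix of $\mathbf U$, and write $u=u_{\mathbf Z}$, $v=v_{\mathbf Z}$. Increase the variance of $\epsilon_j$ by $x>0$. The covariance matrix becomes $\Sigma+xa_ja_j^T$, and $v$ becomes a vector $v(x)$ that tends to $v$ as $x\to0$.

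By Lemma A.1 the coefficient of $X$ is still $\tau$, so $v(x)-v$ is supported on $\mathbf Z$. Since $u^T\mathbf U$ is uncorrelated with $\mathbf Z$, we get $u^T\Sigma v(x)=u^T\Sigma v=0$. Since $u$ is supported on $\{X\}\cup\mathbf Z$, the new normal equations give $u^T(\Sigma+xa_ja_j^T)v(x)=0$. Therefore $(u^Ta_j)(a_j^Tv(x))=0$. Now let $x\to0$. $\square$

## C Proof of Theorem 3.4

For a monomial $g$ in $\mathbf U$ of degree at most four, including $g=1$, let $m_g(s)=E[g(\mathbf U)e^{sX}]$ and let $\hat m_g$ be its sample version. Put
$$\Delta=\max_g\sup_{|s|\le2R}|\hat m_g(s)-m_g(s)|.$$

**Proof of Theorem 3.4.** By Lemma C.1 and Markov's inequality, $\Delta\le C_R\lambda/\alpha$ with probability at least $1-\alpha$. Also $1/n\le\lambda\le n^{-5/12}$. By Lemma C.2, we can therefore choose $A\geq1$ and $n_0$, depending only on $R$ and $\alpha$, so that the event
$$\mathcal E=\{\hat r\text{ is regular and }\|\hat T-T_{\hat r}\|_\infty\le A\lambda\}$$
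has probability at least $1-\alpha$. We work on $\mathcal E$ and write $T=T_{\hat r}$. For every matrix $Q$,
$$\|(\hat T-T)Q\|_\infty\le A\lambda\|Q\|_1. \tag{7}$$
Since $\hat r>R$, Theorem 3.2(i) and (7) give
$$(\hat\tau-\tau)^2\le\langle\hat Q,T\hat Q\rangle\le\|\hat Q\|_1\|T\hat Q\|_\infty\le\hat h^2 .$$
This proves (i).

Now let $\mathbf Z$ be as in (A4). Then $\|Q_{\mathbf Z}\|_1\le L$, and $TQ_{\mathbf Z}=0$ by Theorem 3.2(ii). By (7) and the optimality of $\hat Q$,
$$\|\hat T\hat Q\|_\infty+\lambda\|\hat Q\|_1\le\|\hat TQ_{\mathbf Z}\|_\infty+\lambda\|Q_{\mathbf Z}\|_1\le(A+1)\lambda L .$$
Hence $\|\hat Q\|_1\le(A+1)L$. As $A\ge1$, we also have
$$\|T\hat Q\|_\infty\le\|\hat T\hat Q\|_\infty+A\lambda\|\hat Q\|_1\le A(A+1)\lambda L. \tag{8}$$
Thus $\hat h^2\le A(A+1)^2L^2\lambda$, which is (ii). $\square$

**Lemma C.1.** *If (A2) holds and $\log d\le n^{1/6}$, then $E\Delta\le C_R\lambda$.*

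*Proof.* Each function $\hat m_g-m_g$ is entire. By Cauchy's formula, its supremum on $|s|\le2R$ is at most twice its mean modulus on $|s|=4R$. It therefore suffices to bound $E\max_g|\hat m_g(s)-m_g(s)|$ for each fixed $s$ with $|s|=4R$.

Apply Lemma A.3 to the real and imaginary parts of the variables $g(\mathbf U)e^{sX}$. There are $q\le2(d+1)^4\le d^6$ of them, and $\sigma\le C_R$ by (A2) and Hölder's inequality.

Let $H$ be the largest absolute entry of the data matrix, and let $H_X$ be the largest absolute value of $X$ in the sample. Then $F\le(1+H)^4e^{4RH_X}$. The sub-Gaussian maximal inequality gives $E(1+H)^{16}\le C\log^8(nd)$. Moreover,
$$\big(Ee^{16RH_X}\big)^{1/4}\le\big(nEe^{96R|X|}\big)^{1/24}\le C_Rn^{1/24}.$$
By the Cauchy–Schwarz inequality, $\sqrt{EF^2}\le C_Rn^{1/24}\log^2(nd)$. Since $\log(nd)\le Cn^{1/6}$, the second term in Lemma A.3 is at most
$$C_R\,\lambda\,n^{1/24+1/3+1/12-1/2}\le C_R\lambda.$$
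The first term is also at most $C_R\lambda$. $\square$

**Lemma C.2.** *Assume (A2). There is $\delta_R>0$, depending only on $R$, such that if $\Delta+1/n\le\delta_R$, then $\hat r$ is regular and $\|\hat T-T_{\hat r}\|_\infty\le C_R(\Delta+1/n)$.*

*Proof.* Let $\mathcal F$ be the set of entire functions with $f(0)=1$ and $|f(s)|\le e^{|s|^2/2}$. It contains $m$, and by Montel's theorem it is compact under locally uniform convergence.

Jensen's formula on $|s|\le4R$ shows that each $f\in\mathcal F$ has at most $8R^2/\log2<J$ zeros in $|s|\le2R$. So at least one of the $J$ circles $|s|=r_l$ contains no zero of $f$. The functional
$$f\mapsto\max_l\min_{|s|=r_l}|f(s)|$$
is thus positive and continuous on $\mathcal F$. It has a minimum $\mu_R>0$.

By (A2), all $m_g$ and their derivatives are bounded by $C_R$ on $|s|\le2R$. By the choice of $\hat r$, we have $|\hat m(s_k)|\ge\mu_R-\Delta$ for every $k$. Hence $|m|\ge\mu_R-2\Delta-C_R/n$ on the whole circle $|s|=\hat r$. For small enough $\delta_R$ both lower bounds exceed $\mu_R/2$, and $\hat r$ is regular.

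Each entry of (2) is a fixed polynomial in $1/m$ and at most fifteen of the functions $m_g$. It follows that $\|\hat K(s_k)-K(s_k)\|_\infty\le C_R\Delta$. It also follows that each entry of the integrand in (3), at $r=\hat r$, is $C_R$-Lipschitz in $\theta$. Replacing the integral by its Riemann sum at $s_1,\dots,s_n$ thus changes each entry by at most $C_R/n$. Adding the two errors proves the claim. $\square$

## D Proof of Theorem 3.6

We construct $p$ models, about half with effect $-t/9$ and the others with effect $t/9$, and show that the two groups cannot be told apart.

**The distributions.** Let $0<t\le1$. Split $\{1,\dots,p\}$ into groups $I_1,I_2$, each of size at least $\lfloor p/2\rfloor$. Let $\xi_1,\xi_2,\xi_3$ be uniform on $[-1,1]$ and let $G,F_1,F_2,E_1,\dots,E_p$ be standard normal, all independent. Define
$$\begin{aligned}X&=\xi_1+\xi_2+\xi_3,&3Y&=t(\xi_2-\xi_1)/3+G,\\S_1&=3t\xi_3+G+F_1,&S_2&=-3t\xi_3+G+F_2,\\D_1&=2(\xi_2-\xi_3),&D_2&=2(\xi_3-\xi_1).\end{aligned}$$
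For $k\in\{0,1,\dots,p\}$, the distribution $P_k$ is given by
$$3W_l=S_g+E_l+\mathbb 1\{l=k\}\,tD_g\qquad\text{for }l\in I_g,\ g=1,2.$$
By Lemma D.1, for $k\in I_g$ the distribution $P_k$ arises from a model in $\mathcal P(p,\pi,3)$ with valid set $\{W_k\}$ and $\tau=(-1)^gt/9$. We use $P_0$ only as a reference measure.

**Likelihood ratios.** We may give the estimator more information, so suppose it observes $\mathbf S=(X,Y,S_1,S_2)$ and the variables $E_l'=3W_l-S_g$ for $l\in I_g$. The law of $\mathbf S$ is the same under all $P_k$. Under $P_0$, the $E_l'$ are standard normal and independent of each other and of $\mathbf S$. For $k\in I_g$, the likelihood ratio of one observation is
$$\Lambda_k=\frac{dP_k}{dP_0}=\int\exp\big(txE_k'-t^2x^2/2\big)\,P(D_g\in dx\mid\mathbf S).$$
Under $P_0$ and given $\mathbf S$, the $\Lambda_k$ are independent with mean one. Thus $E_{P_0}\Lambda_k\Lambda_l=1$ for $k\ne l$.

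Integrating over $E_k'$ gives $E_{P_0}\Lambda_k^2=E\exp(t^2D_gD_g')$, where $D_g'$ is a conditionally independent copy of $D_g$ given $\mathbf S$. As $|D_g|\le4$,
$$E_{P_0}\Lambda_k^2\le1+t^2E\big[E(D_g\mid\mathbf S)^2\big]+Ct^4. \tag{9}$$

**The second term is of order $t^4$.** By exchangeability, $E(D_g\mid X)=0$. Observing $\mathbf S$ is equivalent to observing $X$ and
$$\mathbf B=(3Y,\ S_1-3Y,\ S_2-3Y)=t\,\phi(\xi)+(G,F_1,F_2),$$
where $\phi$ is a fixed linear map. We apply Pinsker's inequality to the conditional laws of $\xi$ given $(X,\mathbf B)$ and given $X$. Since $D_g$ takes values in an interval of length $8$,
$$E\big[E(D_g\mid\mathbf S)^2\big]\le32\,I(\xi;\mathbf B\mid X)\le32\,E\,\mathrm{KL}\big(\mathcal N(t\phi(\xi),\mathrm{Id})\,\|\,\mathcal N(0,\mathrm{Id})\big)\le Ct^2 .$$
Here $I$ denotes conditional mutual information. By (9), $E_{P_0}\Lambda_k^2\le1+C_0t^4$ for a universal constant $C_0\ge1$.

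**Conclusion.** Let $\bar P_g$ be the average of $P_k^{\otimes n}$ over $k\in I_g$, and choose $t^4=\log p/(8C_0n)\le1$. Then
$$\chi^2(\bar P_g,P_0^{\otimes n})\le\frac{(1+C_0t^4)^n-1}{|I_g|}\le\frac{p^{1/8}-1}{\lfloor p/2\rfloor}\le\frac{p-1}{8\lfloor p/2\rfloor}\le\frac14 .$$
Each $\bar P_g$ is therefore within total variation distance $1/4$ of $P_0^{\otimes n}$. For every estimator this gives
$$\bar P_1(\check\tau\ge0)+\bar P_2(\check\tau<0)\ge1/2.$$
So under some $P_k$ with $k\geq1$, the error is at least $t/9$ with probability at least $1/4$. $\square$

**Lemma D.1.** *For $k\in I_g$, the law of $\mathbf U$ under $P_k$ is generated by a model in $\mathcal P(p,\pi,3)$ in which $\{W_k\}$ is valid and $\tau=(-1)^gt/9$.*

*Proof.* Let $\Gamma_l$ be the Gaussian part of $W_l$, so that $\Gamma_k=(G+F_g+E_k)/3$. The non-Gaussian part of $3W_k$ is $t(2\xi_2+\xi_3)$ if $g=1$, and $-t(2\xi_1+\xi_3)$ if $g=2$. In either case no covariate involves $\xi_g$, and substitution gives
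$$Y=(-1)^g\frac t9X+\frac13W_k+\eta,\qquad\eta=\frac{2G-F_g-E_k}9. \tag{10}$$

The Gaussian vector $(\Gamma_k,\eta,(\Gamma_l)_{l\ne k})$ has a positive definite covariance matrix $\Omega$ with $\Omega_{12}=0$. Choose $\delta>0$ so that $\Omega-\delta\,\mathrm{Id}$ is positive definite. Using the Cholesky factor of this matrix, represent the vector as a lower triangular transform of independent standard normals $H_1,\dots,H_{p+1}$, plus independent errors of variance $\delta$. Because $\Omega_{12}=0$, the variable $\Gamma_k$ loads only on $H_1$, and $\eta$ loads only on $H_2$.

This defines a causal linear model with $\epsilon_X=\xi_g$. Its hidden nodes have no parents. They are the two other $\xi_i$, which point into $X$ and the covariates, and $H_1,\dots,H_{p+1}$. The parents of $Y$ are $X$, $W_k$ and $H_2$. The other children of $H_2$ are covariates $W_l$ with $l\ne k$, and these have no children.

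A non-causal path from $X$ to $Y$ therefore ends in $W_k\to Y$ or in $W_l\leftarrow H_2\to Y$. In the first case $W_k$ is a non-collider. In the second, $W_l$ is a childless collider. So $\{W_k\}$ blocks the path. Only $X$ and $Y$ are forbidden, hence $\{W_k\}$ is valid, and (10) gives $\tau$.

Condition (A1) is clear. Condition (A3) holds with $R=\pi$, since $Ee^{s\xi_g}=\sinh(s)/s$. For real $s$ this function is at most $e^{s^2/6}$. Thus $X$, $Y$ and each $W_l$ have sub-Gaussian variance proxies at most $1$, $2/9$ and $2/3$, which gives (A2).

Finally, $|\mathrm{Cov}(X,W_k)|=t/3$ and $\mathrm{Var}(W_k)\ge1/3$, so $\|u_{\{W_k\}}\|_1\le2$. As $\eta$ is independent of $(X,W_k)$, equation (10) gives $\|v_{\{W_k\}}\|_1\le13/9$. The product is less than $3$. $\square$

## E Proof of Proposition 3.7

Fix an integer $k>1/a$. We construct, for small $t>0$, two models in $\mathcal P'$ with effects $0$ and $-t/2$ whose observed laws are at total variation distance $O(t^k)$. With $t=4n^{-a}$, the distance between the $n$-fold products then tends to zero, while the effects differ by $2n^{-a}$. The claim follows. All $O$-terms below are as $t\to0$ with $k$ fixed.

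For finite signed measures, let $\|\cdot\|$ be the total variation norm and let $\mathrm{Exp}(\nu)=\sum_{l\ge0}\nu^{*l}/l!$. For a point $b$ let $\nu_b=(\delta_b+\delta_{-b})/2-\delta_0$. The law of $\epsilon_X$ is $\mathrm{Exp}(\nu_1)$.

**Nearly positive measures.** Let $\sigma^2=1/(2k)$ and $\mu_c=\mathcal N(0,\sigma^2)*\mathrm{Exp}(c\nu_1)$ for $0<|c|\le1/2$. This is a symmetric signed measure of total mass one.

Expand its density according to the number of jumps $\pm1$. The result is $e^{-c}$ times the $\mathcal N(0,\sigma^2)$ density times a factor that differs from one by at most $\exp(|c|e^{|x|/\sigma^2})-1$. So the density is positive for $|x|\le\sigma^2\log(1/(2|c|))$.

Also $|\mu_c|\le e^{2|c|}\mu_{|c|}$, and the probability measures $\mu_{|c|}$ have exponential moments of every order, bounded uniformly in $c$. By Markov's inequality, the negative part of $\mu_c$ has mass $O(|c|^q)$ for every $q$. The normalized positive part $\mu_c^+$ is therefore a symmetric probability measure with
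$$\|\mu_c^+-\mu_c\|=O(|c|^{2k}),\qquad\mu_c^+\le e^{2|c|}\mu_{|c|}. \tag{11}$$

**The models.** Let $h=\sqrt t$, and let $\ell_{-k},\dots,\ell_k$ be the Lagrange basis polynomials for the nodes $-k,\dots,k$. For $j\ne0$ put $w_j=-\ell_j(-h)=O(h)$, and let $\zeta_j\sim\mu_{w_j}^+$ be independent hidden nodes. In both models,
$$X=\epsilon_X+\sum_{j\ne0}\zeta_j,\qquad W=\sum_{j\ne0}(t+hj)\zeta_j+G+\epsilon_W .$$
Here $G\sim\mathcal N(0,1)$ is hidden, and $\epsilon_W\sim\mathcal N(0,1-h^2\sigma^2\sum_jj^2)$.

In the first model, $Y=G+\epsilon_Y$ with $\epsilon_Y\sim\mathcal N(0,1)$, and $\emptyset$ is valid. In the second, $Y=(W-tX)/2+\epsilon_Y$ with $\epsilon_Y\sim\mathcal N(0,3/2)$, and $\{W\}$ is valid.

Since $\mathrm{Cov}(X,W)=O(h)$, condition (A4) holds with $L=3$ for small $t$. By (11), $\limsup E\cosh X\le\exp(\cosh1-1/2)<3$, while $E\cosh W$ and $E\cosh Y$ tend to $e<3$. So both models are in $\mathcal P'$ for small $t$.

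**Their distance.** Use the coordinates $(X,W-tX,Y)$. By (11), replacing each $\mu^+_{w_j}$ with $\mu_{w_j}$ changes the law by $O(t^k)$. The resulting signed measure is $\Phi*\mathrm{Exp}(\nu)$, where
$$\Phi=\mathcal N\left(0,\begin{pmatrix}1&0&0\\0&2&1\\0&1&2\end{pmatrix}\right),\qquad\nu=\nu_{b(-h)}+\sum_{j\ne0}w_j\nu_{b(j)} .$$
Here $b(x)=(1,hx,0)$ in the first model and $b(x)=(1,hx,hx/2)$ in the second. The measure $\nu^\circ=\ell_0(-h)\nu_{(1,0,0)}$ is the same in both models, and
$$\nu-\nu^\circ=\nu_{b(-h)}-\sum_{j=-k}^k\ell_j(-h)\,\nu_{b(j)} .$$

The map $x\mapsto\Phi*\nu_{b(x)}$ is smooth with values in $L^1(\mathbb R^3)$, and its derivative of order $2k+1$ has norm $O(h^{2k+1})$. Lagrange interpolation is exact for polynomials of degree $2k$. Taylor's theorem thus gives $\|\Phi*(\nu-\nu^\circ)\|=O(h^{2k+1})$. Finally,
$$\mathrm{Exp}(\nu)-\mathrm{Exp}(\nu^\circ)=(\nu-\nu^\circ)*\int_0^1\mathrm{Exp}\big(\nu^\circ+x(\nu-\nu^\circ)\big)\,dx,$$
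and the integral has bounded norm. Both laws are therefore within $O(t^k)$ of $\Phi*\mathrm{Exp}(\nu^\circ)$. $\square$

## F Proof of Theorem 3.8

Statement (i) holds by construction and Theorem 3.4. For (ii), fix the model. It lies in $\mathcal P(p,R,L)$ for some finite $L$.

We first show that $\hat\tau-\tau=O_P(n^{-1/2})$. For a regular radius $r_l$, equation (5) shows that $T_{r_l}$ is self-adjoint and that its range is the span of the matrices $b_jb_j^T$ with $N_j(r_l)>0$. So there is a matrix $H_l$, not depending on $n$, with $T_{r_l}H_l=a_Xa_X^T$. On the event $\mathcal E$, with $\hat r=r_l$, equations (6) and (8) give
$$|\tau-\hat\tau|=|\langle a_Xa_X^T,\hat Q\rangle|=|\langle H_l,T_{r_l}\hat Q\rangle|\le\|H_l\|_1\,A(A+1)L\lambda .$$
There are finitely many radii, $d$ is fixed and $\alpha$ is arbitrary. The claim follows.

Each of the finitely many sets satisfies $\hat\beta_{yx.\mathbf z}=\beta_{yx.\mathbf z}+O_P(n^{-1/2})$. With probability tending to one, the retained sets are therefore exactly those in
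$$\mathcal Z_0=\{\mathbf Z\subseteq\mathbf W:\beta_{yx.\mathbf z}=\tau\}.$$
Each $\hat s_{\mathbf Z}^2$ is a smooth function of sample moments of order at most four, so $\hat s^2_{\mathbf Z}=s^2_{\mathbf Z}+O_P(n^{-1/2})$.

Let $\mathbf Z_*$ be the first set in the enumeration that minimizes $s^2_{\mathbf Z}$ over $\mathcal Z_0$. A set with a larger variance loses to $\mathbf Z_*$ by a fixed margin in the limit. Any other minimizer carries an extra penalty of at least $n^{-1/4}$, which dominates the estimation error. Hence $\mathbf Z_*$ is selected with probability tending to one, and Lemma A.2 gives the normal limit with $s_*^2=s^2_{\mathbf Z_*}$.

Every valid set belongs to $\mathcal Z_0$ by Lemma A.1, and has $s_{\mathbf Z}^2=\sigma_{yy.x\mathbf z}/\sigma_{xx.\mathbf z}$ by Lemma B.1. This proves the bound on $s_*^2$. $\square$
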